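# Minimax Rates for the Link Function in Generalized Varying Coefficient Models with Normalized Coefficients

Claude

*Autonomous unpublished manuscript*

We determine, up to constants, the pointwise minimax risk for the unknown link of a generalized varying coefficient model with \(p\ge2\) covariates and a \(d\)-dimensional effect modifier. The link is nondegenerate and Hölder of order \(s\ge1\), the coefficients are Hölder of any order \(\alpha>0\), and the errors are sub-Gaussian and possibly heteroscedastic. The unknown design density is bounded, compactly supported, bounded below on a cube, and Hölder of order \(d\) in the effect modifier. If the coefficients sum to one, the rate is \(n^{-s/(2s+1)}\) when \(\alpha(2s-1)\ge d\), and \(n^{-s\{(p+1)\alpha+d\}/\{(2s+p)(2\alpha+d)\}}\) otherwise. If instead the coefficient vector has unit length and \(s\ge2\), the rate at a nonzero point is the larger of that rate and \(n^{-4\alpha/(4\alpha+d)}\).

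## 1 Estimation Method

Consider independent copies \((Y_i,X_i,U_i)\) of a vector satisfying
\[
Y=m(U,X)+\epsilon,\qquad m(u,x)=g\{\beta(u)^Tx\},\qquad E(\epsilon\mid U,X)=0, \tag{1}
\]
where \(X\in\mathbb R^p\), \(p\ge2\), and \(U\in[0,1]^d\). Both \(g\) and \(\beta\) are unknown. The model is identified by \(\beta_1>0\) together with one of the constraints
\[
\text{(S)}\quad \sum_{k=1}^p\beta_k(u)=1\ \text{ for all }u,\qquad\qquad
\text{(N)}\quad \sum_{k=1}^p\beta_k(u)^2=1\ \text{ for all }u .
\]
Constraint (S) is the one stated in the consistency analysis of Kuruwita, Kulasekera & Gallagher (2011), which is our starting point. Constraint (N) is customary for single index models.

Those authors estimate \(g\) from the observations with \(U_i\) near one point, although the link is shared by the whole sample. If \(\beta\) were known, a link of smoothness \(s\) could be estimated at the oracle rate \(n^{-s/(2s+1)}\). We ask exactly when this rate survives ignorance of \(\beta\), and what replaces it otherwise. For coefficients of smoothness \(\alpha\), put
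\[
\delta=n^{-\frac{\alpha}{2\alpha+d}},\qquad
h=\max\Big\{n^{-\frac1{2s+1}},\ (\delta^{p-1}/n)^{\frac1{2s+p}}\Big\},\qquad
b=\min(1,h/\delta),\qquad \rho=n^{-\frac{4\alpha}{4\alpha+d}} .
\]
If \(\alpha(2s-1)\ge d\), then \(h=n^{-1/(2s+1)}\) and \(b=1\). Otherwise the second term defines \(h\), and \(h<\delta\). In both cases
\[
nh^{2s+1}b^{p-1}=1. \tag{2}
\]
Under conditions C1–C5 of Section 2, we show that the minimax rate for \(g(t)\), \(|t|\le1\), is \(h^s\) under (S). Under (N), for \(s\ge2\) and \(t\ne0\), it is \(h^s+\rho\). Thus under (S) a smoother link needs *less* smoothness of the coefficients to reach its faster oracle rate. Moreover the two constraints, which are interchangeable ways of fixing the scale when the coefficients are constant, lead to different rates when they vary.

Zhang, Li & Xia (2015) and Lin et al. (2022) pool information over \(u\) and obtain limit distributions when the coefficients are smooth. Least squares theory for composite functions (Horowitz & Mammen, 2007; Schmidt-Hieber, 2020) controls the whole regression function, so its bounds contain the coefficient error \(\delta\). The local smoothing results for generated covariates in Mammen, Rothe & Schienle (2012) and Wu et al. (2026), which concern a less structured model, require the first stage error to be smaller than the bandwidth. Here, below the threshold, the optimal bandwidth \(h\) is smaller than that error. We know of no earlier lower bound for the link in (1) beyond the oracle rate.

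The method rests on a consequence of the constraint. Let \(e(\theta)=(1,\ldots,1)^T\) under (S) and \(e(\theta)=\theta\) under (N). Let \(\hat\beta\) be the pilot estimator of Section 2, and write
\[
\Delta=\beta-\hat\beta,\qquad \kappa(u)=\beta(u)^Te\{\hat\beta(u)\}.
\]
If \(x=te\{\hat\beta(u)\}+z\) with \(z\perp\hat\beta(u)\), then
\[
\beta(u)^Tx=t\kappa(u)+\Delta(u)^Tz. \tag{3}
\]
Under (S) we have \(\kappa\equiv1\), so the pilot error disappears on the line \(z=0\). This is identification on a thin set in the sense of Khan & Tamer (2010). Polynomial fitting in \((t,z)\), on a window of width \(h\) in \(t\) and \(b\) in \(z\), has approximation error of order \((h+b|\Delta|)^s\) and uses about \(nhb^{p-1}\) observations. Equation (2) balances the two. Under (N) we have \(\kappa=1-|\Delta|^2/2\), and one further scalar, the average of \(\kappa\), must be estimated.

We use six independent subsamples. We denote the size of each by \(n\), which affects only constants. Let \(v_2(u),\ldots,v_p(u)\) be a measurable orthonormal basis of \(\hat\beta(u)^\perp\). The window with centre \(x_0\) is
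\[
B(u,x_0)=\Big\{x_0+hy_1e\{\hat\beta(u)\}+\frac b{4p}\sum_{k=2}^py_kv_k(u):\ y\in[-1,1]^p\Big\}.
\]
Its volume is \(V=V(u)=2^ph(b/4p)^{p-1}/|\hat\beta(u)|\asymp hb^{p-1}\). Let \(P(x;u,x_0)\) list the monomials in \(y\) of total degree less than \(s\), starting with the constant, and set it to zero outside the window.

Take a bounded kernel \(K\) supported on \([-1,1]^d\), with integral one and vanishing moments of orders \(1,\ldots,d-1\). With \(\ell=h^{s/d}\) and \(u\in\mathcal U=[1/4,3/4]^d\), compute from one subsample
\[
\hat G(u,x_0)=\frac1{nV\ell^d}\sum_{j=1}^nK\Big(\frac{U_j-u}{\ell}\Big)P(X_j;u,x_0)P(X_j;u,x_0)^T .
\]
Let \(\lambda_0\) be the least eigenvalue of \(L^{-1}2^{-p}\int_{[-1,1]^p}PP^Tdy\), where \(L\) is the constant in the conditions below. Put \(H=\hat G^{-1}\) if the least eigenvalue of \(\hat G\) is at least \(\lambda_0/2\), and \(H=0\) otherwise. Define the vector of weights
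\[
w(x;u,x_0)=V^{-1}H(u,x_0)P(x;u,x_0),
\]
with first entry \(w_1\). Our estimator is
\[
\hat g(t)=\frac1{n|\mathcal U|}\sum_{i:\,U_i\in\mathcal U}w_1\Big(X_i;U_i,\frac t{\hat\kappa}\,e\{\hat\beta(U_i)\}\Big)Y_i. \tag{4}
\]
Subsamples 1 and 2 give \(\hat\beta\). Under (S) we set \(\hat\kappa=1\). Under (N), subsamples 3 and 4 give the estimate \(\hat\kappa\in[4/5,1]\) of Lemma 4. Subsample 5 gives \(\hat G\), and the sum in (4) runs over subsample 6.

The matrix \(\hat G\) is a polynomial version of the two-kernel denominator of Kuruwita et al. (2011). Windows that are narrow along an estimated index and wide across it appear in Hristache, Juditsky & Spokoiny (2001). Undersmoothing the weights on a separate subsample follows Newey & Robins (2018).

## 2 Rate of the Coefficient Estimator

Let \(r'\) be the largest integer strictly less than \(r\). The class \(\mathcal H^r(L)\) consists of the functions whose derivatives of orders \(0,\ldots,r'\) are bounded by \(L\), those of order \(r'\) being \((r-r')\)-Hölder with constant \(L\). Fix \(L\ge1\), and put \(T=6\sqrt p\) and \(Q=[-2,2]^p\). We work under the following conditions.

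C1: \(g\in\mathcal H^s(L)\) on \([-T,T]\), where \(s\ge1\), and \(g(1)-g(-1)\ge1/L\).

The inequality keeps the link away from the constants. Monotonicity is not required.

C2: Each \(\beta_k\) belongs to \(\mathcal H^\alpha(L)\), where \(\alpha>0\). The vector \(\beta(u)\) lies in the set \(\Theta\) of all \(\theta\) that satisfy the chosen constraint, \(\theta_1\ge1/L\) and \(|\theta|\le2\).

C3: \((U,X)\) has a density \(f\le L\) supported in \([0,1]^d\times[-3,3]^p\), and \(f\ge1/L\) on \([0,1]^d\times Q\).

C4: \(f(\cdot,x)\in\mathcal H^d(L)\) for every \(x\).

For a univariate effect modifier C4 is a Lipschitz condition. No continuity in \(x\) is needed.

C5: \(E(e^{\lambda\epsilon}\mid U,X)\le e^{L^2\lambda^2/2}\) for all real \(\lambda\).

Throughout, \(n\) is sufficiently large, and \(c,C\) denote positive constants depending only on \(p,d,s,\alpha,L\) and fixed auxiliary functions. We write \(\|\cdot\|_A\) for the Lebesgue \(L^2\) norm on \(A\). Put
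\[
J=[-3/2,3/2],\qquad \mathcal T=\{te(\theta)+z:\ |t|\le1,\ \theta\in\Theta,\ |z|\le1/4\}.
\]
Then \(\mathcal T\subset Q\), and \(\theta^Tx\in J\) for all \(\theta\in\Theta\) and \(x\in\mathcal T\).

**Lemma 1** Let \(g,\tilde g\) satisfy C1, let \(\theta,\tilde\theta\in\Theta\), and put \(\Phi(x)=g(\theta^Tx)-\tilde g(\tilde\theta^Tx)\). Then
\[
c|\theta-\tilde\theta|\le\|\Phi\|_{\mathcal T}\le C\big(|\theta-\tilde\theta|+\|g-\tilde g\|_J\big),\qquad \|g-\tilde g\|_J\le C\|\Phi\|_Q .
\]

**PROOF :** First,
\[
\operatorname{dist}(\theta,\mathbb R\tilde\theta)\ge c|\theta-\tilde\theta|. \tag{5}
\]
Under (N) the distance equals \(|\theta-\tilde\theta|\,|\theta+\tilde\theta|/2\), and \(|\theta+\tilde\theta|\ge2/L\). Under (S), write \(\theta=a\tilde\theta+z\). Summing coordinates gives \(|a-1|\le\sqrt p|z|\), so \(|\theta-\tilde\theta|\le(2\sqrt p+1)|z|\).

Choose \(v\perp\tilde\theta\) of length \(1/(8L^2)\) such that \(\tau=\theta^Tv=|v|\operatorname{dist}(\theta,\mathbb R\tilde\theta)\). Then \(\tau\le1/(4L^2)\). For \(z\perp\theta\) with \(|z|\le1/8\),
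\[
\int_{-1}^1\big[\Phi\{te(\theta)+z+v\}-\Phi\{te(\theta)+z\}\big]dt
=\int_0^\tau\{g(1+y)-g(-1+y)\}dy\ge\frac{\tau}{2L}.
\]
All arguments of \(\Phi\) lie in \(\mathcal T\). The map \((t,z)\mapsto te(\theta)+z\) has Jacobian \(1/|\theta|\in[1/2,\sqrt p]\). Integration over \(z\), the Cauchy–Schwarz inequality and (5) give the first inequality.

Replacing \(\tilde\theta\) by \(\theta\) changes \(\Phi\) by at most \(C|\theta-\tilde\theta|\) on \(Q\), and turns it into \((g-\tilde g)(\theta^Tx)\). The norm of this function on \(\mathcal T\) is at most \(C\|g-\tilde g\|_J\). Its norm on \(Q\) is at least \(c\|g-\tilde g\|_J\), because \(Q\) contains \(te(\theta)+z\) for \(t\in J\) and \(|z|\le1/4\). Together with the first inequality, this gives the other two. □

**Lemma 2** Put \(\delta_*=\max\{\delta,n^{-s/(2s+1)}\}\). Under C1–C3 and C5 there is a \(\Theta\)-valued estimator \(\hat\beta\) such that, for every \(r\ge1\),
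\[
\sup_uE|\hat\beta(u)-\beta(u)|^r\le C_r\delta_*^r .
\]

**PROOF :** We use least squares over nets, with a local counting argument in the manner of Birgé (1983). Let \(m_1,m_2\) be functions bounded by \(L\), and let \(a_j=(m_j-m)^2\). Then
\[
Z=(Y-m_2)^2-(Y-m_1)^2=2\epsilon(m_1-m_2)+a_2-a_1 .
\]
With \(\lambda=1/(8L^2)\), condition C5 gives
\[
E(e^{\lambda Z}\mid U,X)\le e^{\lambda(3a_2-a_1)/2}\le1+3\lambda a_2-\lambda a_1/4 .
\]
Restrict the residual sum of squares to the observations in a set \(A\subset[0,1]^d\times Q\). Markov's inequality and C3 yield
\[
\Pr(m_1\text{ fits at least as well as }m_2)\le\exp\big\{n\big(C\|m_2-m\|_A^2-c\|m_1-m\|_A^2\big)\big\}. \tag{6}
\]

**A preliminary link estimate**

A Hölder ball of order \(r\) on a \(k\)-dimensional cube has \(\eta\)-entropy \(O(\eta^{-k/r})\) in the supremum norm (van der Vaart & Wellner, 1996, Theorem 2.7.1). The classes in C1 and C2 therefore contain \(\delta_*\)-nets whose log cardinalities sum to at most
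\[
C(\delta_*^{-1/s}+\delta_*^{-d/\alpha})\le Cn\delta_*^2 .
\]
On subsample 1, minimize the residual sum of squares over the product of these nets, with \(A=[0,1]^d\times Q\). Let \(\tilde g\) be the selected link.

Some candidate is within \(C\delta_*\) of \(m\). Hence (6), Lemma 1 and a union bound give
\[
\Pr(\|\tilde g-g\|_J>x\delta_*)\le\exp\{n\delta_*^2(C-cx^2)\}.
\]
Since \(n\delta_*^2\ge1\), the variable \(\eta=\delta_*+\|\tilde g-g\|_J\) satisfies \(E\eta^r\le C_r\delta_*^r\).

**Local estimation of the coefficients**

Divide \([0,1]^d\) into \(k^d\) equal cubes. Take \(k\asymp\delta_*^{-1/\alpha}\) so large that, on each cube, every function in C2 is uniformly within \(\delta_*/4\) of a vector polynomial of degree less than \(\alpha\). Then \(nk^{-d}\ge c\delta_*^{-2}\).

On a cube \(D\), let \(\mathcal N_D\) be a maximal \(\delta_*\)-separated set, in the supremum norm on \(D\), of restrictions of functions in C2. The approximating polynomials of its members are \(\delta_*/2\)-separated in a space of fixed dimension. Thus at most \((Cx)^C\) members lie within \(x\delta_*\) of \(\beta\), for \(x\ge1\). Equivalence of norms on that space also gives
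\[
\|\beta'-\beta\|_\infty\le C\big(k^{d/2}\|\beta'-\beta\|_D+\delta_*\big),\qquad\beta'\in\mathcal N_D. \tag{7}
\]

Define \(\hat\beta\) on \(D\) by least squares on subsample 2 over the functions \(\tilde g\{\beta'(u)^Tx\}\), \(\beta'\in\mathcal N_D\), with \(A=D\times\mathcal T\). Condition on subsample 1. By Lemma 1, the member nearest to \(\beta\) gives \(\|m_2-m\|_A^2\le Ck^{-d}\eta^2\). By Lemma 1, (6) and (7), a member with \(\|\beta'-\beta\|_\infty\ge C\eta\) is selected with probability at most \(\exp(-c\|\beta'-\beta\|_\infty^2/\delta_*^2)\). For \(x\ge C\), the conditional probability that \(\|\hat\beta-\beta\|_\infty>x\eta\) on \(D\) is therefore at most
\[
\sum_{j\ge x-1}(Cj)^Ce^{-cj^2}.
\]
Integrating this tail and using the moment bound for \(\eta\) proves the lemma. □

## 3 Rate of the Link Function Estimator

The definitions and \(s\ge1\) give
\[
b\delta_*\le h,\qquad \delta_*^4\le h^s+\rho,\qquad n^{-1/2}\le h^s,\qquad nV\asymp h^{-2s}. \tag{8}
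\]
Put \(R(u)=\{h+b|\Delta(u)|\}^s\). By Lemma 2 and (8), \(ER(u)^2\le Ch^{2s}\) uniformly in \(u\).

In the next lemma, \(\mathcal A\) is a \(\sigma\)-field independent of the subsample used for \(\hat G\). The pilot and the centres \(x_0(u)\in[-3/2,3/2]^p\) are \(\mathcal A\)-measurable. The windows then lie in \(Q\). Define
\[
\Gamma(u)=\int w\{x;u,x_0(u)\}\,m(u,x)f(u,x)\,dx .
\]

**Lemma 3** Under C1–C5 there is an \(\mathcal A\)-measurable vector \(\gamma(u)\), with first entry \(g\{\beta(u)^Tx_0(u)\}\), such that

(a) \(|\gamma(u)|\le C\), and \(|m(u,x)-P^T\gamma(u)|\le CR(u)\) on the window;

(b) \(E|\Gamma(u)-\gamma(u)|^2\le Ch^s\) for \(u\in\mathcal U\);

(c) \(E\big|\int_{\mathcal U}a(u)^T\{\Gamma(u)-\gamma(u)\}du\big|\le Ch^s\) for every \(\mathcal A\)-measurable function \(a\) with \(|a|\le1\).

**PROOF :** By (3), on the window
\[
\beta(u)^T\{x-x_0(u)\}=hy_1\kappa(u)+\frac b{4p}\sum_{k\ge2}y_k\Delta(u)^Tv_k(u),
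\]
and \(|\kappa|\le1\). Taylor expansion of \(g\) about \(\beta(u)^Tx_0(u)\) defines \(\gamma\) and gives (a).

Let \(G(u)=V^{-1}\int PP^Tf(u,x)dx\). Its eigenvalues lie in \([\lambda_0,C]\). Since \(|H|\le C\), part (a) gives
\[
\Gamma=HG\gamma+O(R). \tag{9}
\]
By C4 and the moment conditions on \(K\), \(|E(\hat G\mid\mathcal A)-G|\le C\ell^d=Ch^s\). By C3 and (8), each entry of \(\hat G\) has conditional variance at most \(C/(nV\ell^d)\le Ch^s\). Hence \(E|\hat G-G|^2\le Ch^s\). Also
\[
|H-G^{-1}|\le C|\hat G-G|,\qquad |H-G^{-1}+G^{-1}(\hat G-G)G^{-1}|\le C|\hat G-G|^2. \tag{10}
\]
When \(H=\hat G^{-1}\), these bounds follow from the resolvent identity. When \(H=0\), they hold because \(|\hat G-G|\ge\lambda_0/2\). The first bound and (9) prove (b).

The second bound gives
\[
\Gamma-\gamma=-G^{-1}\{\hat G-E(\hat G\mid\mathcal A)\}\gamma+O\big(R+h^s+|\hat G-G|^2\big),
\]
where the remainder has expected norm \(O(h^s)\). Given \(\mathcal A\), the integral of the leading term against \(a\) is the centred average of \(n\) independent copies of a variable \(Z\) with
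\[
|Z|\le C\int_{\mathcal U}\frac1{V\ell^d}\Big|K\Big(\frac{U-u}\ell\Big)\Big|\,1\big[X\in B\{u,x_0(u)\}\big]\,du .
\]
Apply the Cauchy–Schwarz inequality with respect to \(\ell^{-d}|K\{(U-u)/\ell\}|du\), which has bounded mass. By C3,
\[
E(Z^2\mid\mathcal A)\le C\int_{\mathcal U}V^{-1}du\le Cnh^{2s}.
\]
The average thus has conditional variance at most \(Ch^{2s}\), which proves (c). □

For functions on \(\mathcal U\), write \(\langle a,a'\rangle=|\mathcal U|^{-1}\int_{\mathcal U}a^Ta'\) and \(\|a\|^2=\langle a,a\rangle\). Let \(\bar\kappa\) be the average of \(\kappa\) over \(\mathcal U\). The next construction combines an average derivative (Härdle & Stoker, 1989) with the standard estimator of a quadratic functional (Bickel & Ritov, 1988; Laurent, 1996).

**Lemma 4** Under C1–C5 and (N), there is an estimator \(\hat\kappa\in[4/5,1]\), based on the first four subsamples, with \(E|\hat\kappa-\bar\kappa|\le C(h^s+\rho)\).

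**PROOF :** Let \(r_0=1+1/(8L^2)\). Choose an even smooth function \(\chi\) with values in \([0,1]\), equal to one on \([-1,1]\) and supported in \([-r_0,r_0]\).

There is a smooth radial function \(\phi\), supported in \(|x|\le r_0\), whose integral over the hyperplane \(\theta^Tx=t\) equals \(\chi(t)\) for every unit vector \(\theta\). To see this, prescribe its Fourier transform to be \(\hat\chi\{(\zeta^T\zeta)^{1/2}\}\). This function is entire because \(\hat\chi\) is even. It decreases rapidly on \(\mathbb R^p\), and it is bounded by \(Ce^{r_0|\operatorname{Im}\zeta|}\) on \(\mathbb C^p\) because \(|\operatorname{Im}(\zeta^T\zeta)^{1/2}|\le|\operatorname{Im}\zeta|\). The Paley–Wiener–Schwartz theorem gives the support, and restriction of the transform to lines gives the hyperplane integrals.

Integration by parts now yields
\[
\mu(u):=-\int m(u,x)\nabla\phi(x)\,dx=A\beta(u),\qquad A=\int g'\chi\in[1/(2L),\,3L],
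\]
where the bounds on \(A\) come from C1. Since \(A\) does not depend on \(u\),
\[
\langle\hat\beta,\mu\rangle=A\bar\kappa,\qquad\|\mu\|^2=A^2. \tag{11}
\]

**Weights for \(\mu\)**

For \(j\in\mathbb Z^p\), put
\[
x_j(u)=2hj_1\hat\beta(u)+\frac b{2p}\sum_{k\ge2}j_kv_k(u).
\]
Keep the indices with \(|x_j(u)|\le3/2\). Neither this index set nor \(V\) depends on \(u\). The corresponding windows have disjoint interiors, lie in \(Q\) and cover the support of \(\phi\). Using subsample 3 for \(\hat G\), define
\[
\Lambda_j(u)=-V^{-1}\int\nabla\phi(x)P\{x;u,x_j(u)\}^Tdx,\qquad
W(u,x)=\sum_jV\Lambda_j(u)\,w\{x;u,x_j(u)\}.
\]
Both are bounded by \(C\). Let \(\nu(u)=\int W(u,x)m(u,x)f(u,x)dx\), and let \(\Gamma_j,\gamma_j\) be the vectors of Lemma 3 for the centre \(x_j\). By Lemma 3(a),
\[
\nu-\mu=\sum_jV\Lambda_j(\Gamma_j-\gamma_j)+O(R).
\]
Since \(\sum_jV\le4^p\), parts (b) and (c) imply
\[
E\|\nu-\mu\|^2\le Ch^s,\qquad E|\langle a,\nu-\mu\rangle|\le Ch^s \tag{12}
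\]
for any \(a\) bounded by \(C\) that depends on the data only through the pilot.

**Estimation of the two quantities in (11)**

Divide \(\mathcal U\) into \(k^d\) equal cubes, where \(k=\lceil n^{2/(4\alpha+d)}\rceil\). Let \(\Pi\) be the orthogonal projection in \(L^2(\mathcal U)\) onto the piecewise polynomials of degree less than \(\alpha\). Its kernel \(\Pi(u,u')\) with respect to Lebesgue measure is bounded by \(Ck^d\), and vanishes unless \(u,u'\) share a cube. In particular \(\Pi\) is bounded in the supremum norm.

On subsample 4 put \(Z_i=1(U_i\in\mathcal U)W(U_i,X_i)Y_i\) and
\[
S_1=\frac1{n|\mathcal U|}\sum_i\hat\beta(U_i)^TZ_i,\qquad
S_2=\frac1{n(n-1)|\mathcal U|}\sum_{i\ne j}\Pi(U_i,U_j)Z_i^TZ_j .
\]
Condition on the first three subsamples. The mean of \(S_1\) is \(\langle\hat\beta,\nu\rangle\), and its variance is \(O(1/n)\). The mean of \(S_2\) is \(\|\Pi\nu\|^2\). Its kernel has second moment \(O(k^d)\), and its first Hoeffding projection has bounded variance because \(\Pi\nu\) is bounded. So the variance of \(S_2\) is
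\[
O(1/n+k^d/n^2)=O(1/n+\rho^2).
\]
Furthermore,
\[
\|\Pi\nu\|^2-\|\mu\|^2=-\|\mu-\Pi\mu\|^2+2\langle\Pi\mu,\nu-\mu\rangle+\|\Pi(\nu-\mu)\|^2,
\]
and \(\|\mu-\Pi\mu\|^2\le Ck^{-2\alpha}\le C\rho\). From (8), (11) and (12),
\[
E|S_1-A\bar\kappa|+E|S_2-A^2|\le C(h^s+\rho).
\]

Let \(\hat\kappa\) be the point of \([4/5,1]\) nearest to \(S_1/[\max\{S_2,1/(4L^2)\}]^{1/2}\). The distance from \(\bar\kappa\) to that interval is at most \(5(1-\bar\kappa)^2\). Therefore
\[
|\hat\kappa-\bar\kappa|\le C\big(|S_1-A\bar\kappa|+|S_2-A^2|\big)+5(1-\bar\kappa)^2 .
\]
Since \(1-\kappa=|\Delta|^2/2\), the last term has expectation \(O(\delta_*^4)\) by Lemma 2. Now apply (8). □

**THEOREM 1** Assume C1–C5. Uniformly over these conditions and over \(|t|\le1\), the estimator (4) satisfies
\[
E|\hat g(t)-g(t)|\le
\begin{cases}
Ch^s&\text{under (S)},\\
C(h^s+\rho)&\text{under (N), if }s\ge2 .
\end{cases}
\]

**PROOF :** Apply Lemma 3 with \(x_0(u)=te\{\hat\beta(u)\}/\hat\kappa\) and with \(\mathcal A\) generated by the first four subsamples. Let \(\Gamma^{(1)}\) and \(\gamma^{(1)}\) denote first entries, so that \(\gamma^{(1)}(u)=g\{t\kappa(u)/\hat\kappa\}\). Then
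\[
\hat g(t)-g(t)=\big\{\hat g(t)-\langle1,\Gamma^{(1)}\rangle\big\}+\langle1,\Gamma^{(1)}-\gamma^{(1)}\rangle+\big\{\langle1,\gamma^{(1)}\rangle-g(t)\big\}=I+II+III .
\]

**Analysis of I and II**

Given the first five subsamples, \(I\) is centred. We have \(|w_1|\le C/V\) on the window and \(E(Y^2\mid U,X)\le C\). The conditional variance of \(I\) is thus at most \(C\sup_u\{nV(u)\}^{-1}\le Ch^{2s}\). Lemma 3(c) gives \(E|II|\le Ch^s\).

**Analysis of III**

Under (S), \(\kappa\equiv\hat\kappa=1\), so \(III=0\). Under (N) with \(s\ge2\), the derivative \(g'\) is Lipschitz. Expanding \(g\) about \(t\) and averaging over \(u\),
\[
|III|\le C|\bar\kappa-\hat\kappa|+C\|\kappa-\hat\kappa\|^2\le C|\bar\kappa-\hat\kappa|+C\int_{\mathcal U}|\Delta(u)|^4du .
\]
Lemmas 2 and 4, with (8), give \(E|III|\le C(h^s+\rho)\). □

## 4 Optimality of the Link Function Estimator

The lower bounds hold in a submodel with known design. Fix a density \(f_X\in C^\infty(\mathbb R^p)\) that is supported in \([-3,3]^p\) and positive on \(Q\). Let \(X\) have density \(f_X\), let \(U\) be uniform and independent of \(X\), and let \(Y\in\{-1,1\}\). The law is then determined by \(m\), and C3–C5 hold for large \(L\). Put \(g_0(x)=x/(4T)\). All regression functions below are bounded by \(1/2\).

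Given \((U,X)\), the likelihood ratio of mean \(\bar m+a\) to mean \(\bar m\) is \(1+Ya/(1+Y\bar m)\). Under mean \(\bar m\),
\[
E\Big\{\Big(1+\frac{Ya}{1+Y\bar m}\Big)\Big(1+\frac{Ya'}{1+Y\bar m}\Big)\,\Big|\,U,X\Big\}=1+\frac{aa'}{1-\bar m^2}. \tag{13}
\]

Let \(\mathcal R_n(t)\) be the minimax value of \(E|\hat g(t)-g(t)|\) over C1–C5, for \(n\) observations. We use Le Cam's inequality in the following form. Suppose that two links \(g_0,g_1\), each combined with a prior on \(\beta\), give laws of the data at total variation distance at most \(1/2\). Then
\[
\mathcal R_n(t)\ge|g_1(t)-g_0(t)|/4. \tag{14}
\]

Mixtures over local perturbations are classical in functional estimation (Birgé & Massart, 1995; Robins et al., 2009). In the next lemma the index must be uncertain at every \(u\), because observations near the zeros of a coefficient perturbation would reveal the link. The perturbations must therefore overlap, and the mixture does not factorize. We handle this by changing the link on one family of cubes at a time.

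**Lemma 5** Let \(s\ge1\), \(|t|\le1\) and \(L\ge L_0(p,d,s,\alpha)\). Under either constraint, \(\mathcal R_n(t)\ge ch^s\).

**PROOF :** Choose \(\Psi\in C_c^\infty(-1,1)\) whose \(p\)th derivative \(\psi\) has \(\psi(0)=1\). For a small constant \(\lambda\in(0,1]\), put
\[
g_1(x)=g_0(x)+\lambda h^s\psi\{(x-t)/h\}.
\]
Both links satisfy C1, and \(g_1(t)-g_0(t)=\lambda h^s\). The constants \(C\) below do not depend on \(\lambda\).

If \(b=1\), take \(\beta\equiv(1,0,\ldots,0)^T\). By (13) and (2), the chi-squared divergence for one observation is at most \(C\lambda^2h^{2s+1}=C\lambda^2/n\), and (14) applies. From now on assume \(b=h/\delta<1\).

**The prior**

Let \(k=\lceil n^{1/(2\alpha+d)}\rceil\), so that \(k^{-\alpha}\asymp\delta\) and \(M:=nk^{-d}\asymp\delta^{-2}\). Divide \([0,1]^d\) into equal cubes \(D_j\) with centres \(u_j\), for \(j\in\{1,\ldots,k\}^d\). Take a smooth function \(\varphi\), supported in \((-1,1)^d\) and equal to one on \([-1/2,1/2]^d\). Let the \(\xi_j\) be independent and uniform on the unit ball of \(\mathbb R^{p-1}\), and set
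\[
(\beta_2,\ldots,\beta_p)^T(u)=\delta\sum_j\xi_j\varphi\{k(u-u_j)\}.
\]
The constraint determines \(\beta_1=1+O(\delta)\) as a smooth function of the other coordinates. At most \(2^d\) summands are nonzero at any point. The derivatives of \(\beta\) of order \(i\ge1\) are thus \(O(\delta k^i)\), and C2 holds for every realization. We use this prior with both links.

**Reduction to one cube**

First let the sample size be Poisson with mean \(2n\). Colour the cubes by \(j\) modulo 2, which gives \(2^d\) colours. Pass from \(g_0\) to \(g_1\) in \(2^d\) steps, each of which changes the link for \(u\) in the cubes of one colour. The intermediate laws need not satisfy (1).

Consider one step, and reveal the \(\xi_j\) of all other colours. This cannot decrease the Hellinger distance. The bumps of the current colour have disjoint supports. Given the revealed variables, the Poisson samples on these supports are independent of one another and of the remaining data. The law of the remaining data does not change in this step. Hence the conditional squared Hellinger distance is at most \(\sum_j\mathsf h_j^2\), where \(\mathsf h_j\) is the Hellinger distance on the support of bump \(j\). We show, uniformly in the revealed variables, that
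\[
\mathsf h_j^2\le C\lambda^2Mh^{2s+1}b^{p-1}. \tag{15}
\]

Fix \(j\), write \(\xi=\xi_j\), and let \(S\) be the support of its bump within \([0,1]^d\). On \(S\), denote the regression functions before and after the step by \(m_\xi\) and \(m_\xi+\eta_\xi\). Thus
\[
\eta_\xi(u,x)=1(u\in D_j)\,\lambda h^s\psi\big[\{\beta_\xi(u)^Tx-t\}/h\big].
\]
Put \(\bar m=E_\xi m_\xi\) and \(a_\xi=m_\xi-\bar m\). Both links are uniformly Lipschitz, so \(|a_\xi|\le C\delta\).

Let \(E_0\) refer to the Poisson sample on \(S\) with regression function \(\bar m\), and let \(N\) be its size. The likelihood ratio for \(\bar m+a\) is
\[
\mathcal L(a)=\prod_{i=1}^N\Big\{1+\frac{Y_ia(U_i,X_i)}{1+Y_i\bar m(U_i,X_i)}\Big\}.
\]
We have \(E_\xi a_\xi=0\), and \(\log(1+x)\ge x-x^2\) for \(|x|\le1/2\). Jensen's inequality therefore gives
\[
E_\xi\mathcal L(a_\xi)\ge\vartheta^{-N},\qquad\vartheta=e^{C\delta^2}.
\]
Bounding the squared Hellinger distance by the chi-squared divergence,
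\[
\mathsf h_j^2\le E_0\Big(\vartheta^N\big[E_\xi\{\mathcal L(a_\xi+\eta_\xi)-\mathcal L(a_\xi)\}\big]^2\Big). \tag{16}
\]
By (13) and the Poisson generating function,
\[
E_0\{\vartheta^N\mathcal L(a)\mathcal L(a')\}=\exp\{2n|S|(\vartheta-1)+[a,a']\},\qquad
[a,a']=2n\vartheta\int_S\!\int\frac{aa'f_X}{1-\bar m^2}\,dx\,du .
\]

Let \(\xi'\) be an independent copy of \(\xi\), and put
\[
R_1=[\eta_\xi,a_{\xi'}],\qquad R_2=[a_\xi,\eta_{\xi'}],\qquad R_3=[\eta_\xi,\eta_{\xi'}].
\]
Both \(n|S|(\vartheta-1)\) and \(|[a_\xi,a_{\xi'}]|\) are at most \(CM\delta^2\le C\). Expanding the square in (16) gives
\[
\mathsf h_j^2\le CE_{\xi,\xi'}\big|(e^{R_1}-1)(e^{R_2}-1)+e^{R_1+R_2}(e^{R_3}-1)\big|. \tag{17}
\]

**Analysis of \(R_1\) and \(R_2\)**

Only \(u\in D_j\) contributes to these terms, and there the link before the step is \(g_0\). For such \(u\), both \(\bar m\) and \(a_{\xi'}\) are linear in \(x\). Hence \(f_X/(1-\bar m^2)\) is smooth and compactly supported, with uniformly bounded derivatives. After multiplication by \(a_{\xi'}\), its derivatives are \(O(\delta)\).

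Integrate by parts \(p\) times in \(x_1\), using \(\psi=\Psi^{(p)}\) and \(\beta_1\ge1/2\). Each integration gains a factor \(O(h)\), and the integrand is supported on a set of volume \(O(h)\). The same argument applies to \(R_2\), so
\[
|R_1|+|R_2|\le C\lambda M\delta h^{s+p+1}.
\]
This is bounded because \(h<\delta\). Since \(M\delta^2\le C\) and \(h\le b\),
\[
|R_1R_2|\le C\lambda^2Mh^{2s+1}h^{2p+1}\le C\lambda^2Mh^{2s+1}b^{p-1}. \tag{18}
\]

**Analysis of \(R_3\)**

For \(u\in D_j\), write \(\theta=\beta_\xi(u)\) and \(\theta'=\beta_{\xi'}(u)\). The bump equals one on \(D_j\), so \(|\theta-\theta'|\ge\delta|\xi-\xi'|\). By (5) there is a unit vector \(v\perp\theta\) with \(v^T\theta'\ge c\delta|\xi-\xi'|\). The integral
\[
\int\psi\Big(\frac{\theta^Tx-t}h\Big)\psi\Big(\frac{\theta'^Tx-t}h\Big)\frac{f_X(x)}{1-\bar m(u,x)^2}\,dx
\]
is \(O(h)\). Its first factor is constant in the direction \(v\). Integrating by parts \(p\) times in that direction shows that it is also \(O\{h(b/|\xi-\xi'|)^p\}\). Therefore
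\[
|R_3|\le C\lambda^2Mh^{2s+1}\min\{1,(b/|\xi-\xi'|)^p\}.
\]
This is bounded, since \(Mh^{2s+1}\le Ch^{2s+1}/\delta^2\le C\). The vector \(\xi-\xi'\) has a bounded density on \(\mathbb R^{p-1}\), and \(\min(1,|z|^{-p})\) is integrable there. Hence
\[
E|R_3|\le C\lambda^2Mh^{2s+1}b^{p-1}. \tag{19}
\]

**Conclusion**

As \(R_1,R_2,R_3\) are bounded, the right side of (17) is at most \(CE(|R_1R_2|+|R_3|)\). Now (18) and (19) give (15). Summing over at most \(k^d\) cubes and using (2), each step has squared Hellinger distance at most \(C\lambda^2\). By the triangle inequality, the Poisson mixtures for \(g_0\) and \(g_1\) are within \(C\lambda\) in total variation.

The total sample size is independent of the prior and has the same law under both links. It is at least \(n\) with probability at least \(1/2\), and total variation is nondecreasing in the sample size. The mixtures for exactly \(n\) observations are therefore within \(2C\lambda\). Choose \(\lambda\) small and apply (14). □

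**Lemma 6** Let \(s\ge1\), \(|t|\le1\) and \(L\ge L_0(p,d,s,\alpha)\). Under (N), \(\mathcal R_n(t)\ge c|t|\rho\).

**PROOF :** A randomly rotated unit vector has a mean of length less than one. We offset this shrinkage exactly by a steeper link.

Take a smooth \(\varphi\), supported in \((-1,1)^d\), with \(\sum_{j\in\mathbb Z^d}\varphi(u-j)^2=1\). For a large constant \(C_0\), let \(k=\lceil C_0n^{2/(4\alpha+d)}\rceil\) and \(\tau=k^{-\alpha}\). The function
\[
\zeta(x)=\arcsin\big[x\{(1-e^{-2x^2})/x^2\}^{1/2}\big]
\]
is smooth near zero, with \(\zeta(0)=0\) and \(\cos\zeta(x)=e^{-x^2}\). With independent uniform signs \(\xi_j\), put
\[
\omega_\xi(u)=\sum_j\xi_j\zeta\{\tau\varphi(ku-j)\},\qquad
\beta_\xi=(\cos\omega_\xi,\sin\omega_\xi,0,\ldots,0)^T .
\]
The derivatives of \(\omega_\xi\) of order \(i\ge0\) are \(O(\tau k^i)\), so C2 holds. For every \(u\),
\[
E\exp\{\mathrm i\,\omega_\xi(u)\}=\prod_j\exp\{-\tau^2\varphi(ku-j)^2\}=e^{-\tau^2}.
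\]

Compare the link \(g_0\) and the coefficient \((1,0,\ldots,0)^T\) with the link \(g_1=e^{\tau^2}g_0\) and the random coefficient \(\beta_\xi\). The difference of the regression functions,
\[
a_\xi(u,x)=g_1\{\beta_\xi(u)^Tx\}-g_0(x_1),
\]
satisfies \(E_\xi a_\xi=0\) and \(|a_\xi|\le C\tau\). By (13), the chi-squared divergence \(\chi^2_n\) of the second law from the first satisfies
\[
1+\chi_n^2=E_{\xi,\xi'}(1+Z)^n\le E_{\xi,\xi'}e^{nZ},\qquad
Z=\iint\frac{a_\xi a_{\xi'}f_X}{1-g_0(x_1)^2}\,dx\,du .
\]

Split \(Z\) into the contributions of the \(k^d\) grid cubes in \(u\). Each is centred, is bounded by \(C\tau^2k^{-d}\), and depends only on the signs at the corners of its cube. Cubes whose indices agree modulo 2 share no corners, so their contributions are independent. Hölder's inequality over the \(2^d\) colours and Hoeffding's lemma give
\[
1+\chi_n^2\le\exp(Cn^2\tau^4k^{-d})\le\exp(CC_0^{-4\alpha-d}).
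\]
For large \(C_0\), (14) applies. Finally \(|g_1(t)-g_0(t)|\ge c|t|\tau^2\), and \(\tau^2\asymp\rho\). □

**THEOREM 2** Let \(p\ge2\), \(d\ge1\), \(\alpha>0\) and \(L\ge L_0(p,d,s,\alpha)\). Consider the class defined by C1–C5, and fix \(t\in[-1,1]\).

(i) Under (S), for \(s\ge1\),
\[
\mathcal R_n(t)\asymp h^s=
\begin{cases}
n^{-\frac s{2s+1}},&\alpha(2s-1)\ge d,\\[4pt]
n^{-\frac{s\{(p+1)\alpha+d\}}{(2s+p)(2\alpha+d)}},&\alpha(2s-1)<d .
\end{cases}
\]
The oracle rate is attainable if and only if \(\alpha/d\ge1/(2s-1)\).

(ii) Under (N), for \(s\ge2\) and \(t\ne0\),
\[
\mathcal R_n(t)\asymp h^s+n^{-\frac{4\alpha}{4\alpha+d}} .
\]
The oracle rate is attainable if and only if
\[
\frac\alpha d\ge\max\Big\{\frac1{2s-1},\ \frac s{4s+4}\Big\}.
\]

**PROOF :** The upper bounds follow from Theorem 1 with subsamples of size \(\lfloor n/6\rfloor\). The lower bounds are Lemmas 5 and 6. For the last assertion, \(4\alpha/(4\alpha+d)\ge s/(2s+1)\) is equivalent to \(\alpha/d\ge s/(4s+4)\). □

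**Remark 1** Kuruwita et al. (2011) take \(d=1\) and assume three derivatives of both the link and the coefficients. For \(d=1\) and \(s=3\), Theorem 2 shows that, under C1–C5 and either constraint, \(\alpha\ge1/5\) is necessary and sufficient for the oracle rate \(n^{-3/7}\) at \(0<|t|\le1\).

**Remark 2** As \(s\to\infty\), the threshold for \(\alpha/d\) tends to zero under (S) and to \(1/4\) under (N). As \(\alpha\to0\), the exponent of the rate tends to \(s/(2s+p)\) under (S) and to zero under (N).

**Remark 3** The lower bounds remain valid if the response is required to be continuous, since adding independent normal noise to \(Y\) cannot increase total variation. They use errors whose law depends on the mean, as is usual in generalized models. We do not claim them for the submodel with homoscedastic normal errors.

**Remark 4** The estimator uses \(s\), \(\alpha\) and \(L\), and its pilot involves a search over nets. We make no claim about adaptation or computing time. Designs with an intercept are excluded by C3, and models in which the scale of \(\beta(u)\) is not fixed at every \(u\) are not covered.
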